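# Can a Router Predict the Competition? The Cost of Finding the Winning Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Competition routes each token of a sparse mixture of experts to the experts with the largest output norms. Holding the competition means running every expert, so CompeteSMoE trains a linear router to predict its outcome. We ask how much of that outcome any router can predict, and how many experts must still be run. We answer both questions for $N$ wide, randomly initialized experts and isotropic tokens of dimension $d$. Finding the winners takes either $N^{\tau^2+o(1)}$ expert evaluations per token or a router of $N^{1-\alpha^2+o(1)}d^2$ bits, with explicit exponents. For standard ReLU experts these are $0.546$ and $0.938$. Below both thresholds, every adaptive procedure misses all the winners, and we determine the best score it can find. We also show that, to any router with $o(d^2)$ bits, competition looks like affine gating with independent Gaussian noise. An affine router is therefore optimal among routers of that size, whatever their architecture.

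## 1 Introduction

A sparse mixture of experts (SMoE) saves computation by running only a few experts on each token. Pham et al. (2024) proposed to choose them by *competition*: the experts with the largest output norms win. Taken literally, this rule gives up the saving, since the outputs must be computed before they can be compared. Their algorithm, CompeteSMoE, therefore holds the competition only occasionally and trains a linear router to predict its outcome.

The statistical guarantees of that work concern the competition, while the deployed model uses the router. To our knowledge, the gap between the two has not been analyzed. If a linear router predicts poorly, several repairs suggest themselves. One could use a deeper router, keep a compressed copy of each expert, or run a few promising experts and let their outputs guide the search.

This work determines what all these repairs achieve for wide random experts. An expert's score is the sum of a constant, a linear function of the token, and a remainder, with variance shares $\alpha^2$, $\beta^2$ and $\tau^2$. An affine router computes the first two parts. Predicting any fixed fraction of the remainder takes on the order of $d^2$ bits, comparable to the size of the expert. The main difficulty is that a router may encode relations *between* experts, so that running one expert reveals the scores of many others. We show that such relations do not improve the exponents.

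In summary, we make three contributions. First, we prove that competition is noisy affine gating to every small router, and deduce the optimal accuracy of such routers. Second, we find, to first order, the best score attainable with $N^\mu d^2$ router bits and $N^\kappa$ adaptive evaluations, for all $\mu,\kappa\in[0,1)$. Having both resources is worth no more than having the better one. Lastly, we compute the exponents for plain and gated feed-forward experts.

## 2 Background

Appendix A lists the notation. The token is $x\sim\mathcal N(0,I_d)$, and the experts receive its normalization $\hat x=\sqrt d\,x/|x|$. Expert $i\in[N]$ has weights $\theta_i$ and output $g_i(\hat x)$. The weights $\theta=(\theta_i)$ are independent of $x$. The *winners* are the $K$ experts with the largest $|g_i(\hat x)|$, where $K$ is fixed. Equivalently, they have the largest *scores*

$$f_i(x)=\big(|g_i(\hat x)|^2-c_d\big)/s_d ,$$

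where $c_d$ and $s_d>0$ are constants shared by all experts.

We write $\mathbb E_x$ for expectation over the token alone, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the associated $L^2$ norm and inner product. Each score has the orthogonal decomposition

$$f_i=a_i+\ell_i+r_i,\qquad a_i=\mathbb E_xf_i,\quad \ell_i(x)=b_i\cdot x,\quad b_i=\mathbb E_x[xf_i(x)].$$

We call these parts the bias, the linear part and the remainder.

Our main example is the *Gaussian feed-forward expert* $g(\hat x)=V\sigma(W\hat x)$. The matrices $W\in\mathbb R^{kh\times d}$ and $V\in\mathbb R^{d\times h}$ have independent $\mathcal N(0,1/d)$ and $\mathcal N(0,1/h)$ entries, respectively, and $d/h\to\gamma\in(0,\infty)$. The activation $\sigma:\mathbb R^k\to\mathbb R$ acts on each of the $h$ blocks of $W\hat x$. It is nonconstant and satisfies

$$|\sigma(z)-\sigma(z')|\le C|z-z'|(1+|z|+|z'|)^C .$$

This covers ReLU and GELU ($k=1$) and gated units such as SwiGLU ($k=2$).

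## 3 Predicting the Competition

### 3.1 Routers and Evaluations

A *$B$-bit router* is any function $R=R(\theta)$ with at most $2^B$ values. A *$(B,q)$-procedure* uses such a router to evaluate $q$ distinct experts $i_1,\dots,i_q$ in sequence. It chooses $i_{t+1}$ as an arbitrary measurable function of $x$, $R$, and **all the weights** of experts $i_1,\dots,i_t$. The procedure *has $c$-sketches* if it also sees, for every $i$, a summary $Q_i(\theta_i)$ of $cd^2$ bits.

There is no restriction on architecture, training or running time. Randomized procedures are covered by fixing their best seed.

### 3.2 Two Procedures

**Affine shortlist.** Store every $a_i$ and $b_i$, with coordinates clipped to $[-d,d]$ and rounded to multiples of $1/d$. This takes $O(Nd\log d)$ bits. Evaluate the $q$ experts with the largest $a_i+b_i\cdot x$. For $q=K$ this is a linear router with a bias.

**Cache.** Store the $n$ experts with the largest biases, with their standardized weights rounded to multiples of $N^{-2}$. This takes $O(nd^2\log N)$ bits. Hold the competition among the stored copies, and evaluate its $K$ winners.

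Neither procedure uses adaptivity or sketches.

## 4 Optimality Guarantees

**Problem setting.** Let $\mathcal F_L$ be the set of functions in the Gaussian Sobolev space $\mathbb D^{2,4}$ such that

$$\mathbb E_x|\nabla f|^4\le L^4,\qquad \mathbb E_x\operatorname{tr}\big[(\nabla^2f)^4\big]\le L^4/d .$$

A random score is *flat* if for each $\varepsilon>0$ there is an $L$ such that its $L^2$ distance to $\mathcal F_L$ is at most $\varepsilon$ with probability tending to one as $d\to\infty$. A law of scores is *invariant* if it is preserved by $f\mapsto f\circ U$ for every $U\in SO(d)$.

**Assumption A.** The experts are i.i.d., with a law that does not depend on $N$. Their scores are flat and have an invariant law. As $d\to\infty$, $a_i$ converges in law to $\mathcal N(0,\alpha^2)$, while $\|\ell_i\|^2\to\beta^2$ and $\|r_i\|^2\to\tau^2$ in probability. Here $\alpha^2+\beta^2+\tau^2=1$ and $\tau>0$. We set $\rho=\sqrt{1-\tau^2}$.

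**Proposition 4.1 (Feed-Forward Experts).**

(a) *Let $g(\hat x)=V\sigma(W\hat x)$ have arbitrary weights, with $h=O(d)$ and $\sigma\in C^2$ having bounded first and second derivatives. Suppose that $\|W\|_{\rm op},\|V\|_{\rm op}=O(1)$ and $|V^\top\mathbb E_xg|_4^4=O(d)$. Then $|g(\hat x)|^2/\sqrt d\in\mathcal F_L$ for a constant $L$ and all large $d$.*

(b) *Let $Z,Z_t$ be standard Gaussian vectors in $\mathbb R^k$, jointly Gaussian with cross-covariance $tI_k$, and put*

$$\Psi(t)=\gamma\operatorname{Cov}\big(\sigma(Z)^2,\sigma(Z_t)^2\big)+2\big(\mathbb E\,\sigma(Z)\sigma(Z_t)\big)^2 .$$

*Independent Gaussian feed-forward experts satisfy Assumption A with $c_d=d\,\mathbb E\sigma(Z)^2$, $s_d=\sqrt{d\Psi(1)}$, and*

$$\alpha^2=\Psi(0)/\Psi(1),\qquad \beta^2=\Psi'(0)/\Psi(1).$$

The proof is in Appendix B.3. Our first theorem does not require independent experts.

**Theorem 4.2 (Competition Is Noisy Gating).** *Fix $N$. Suppose the scores are flat and their joint law is invariant under a common rotation. Let $R$ have $o(d^2)$ bits, and let $J=J(R,x)\subseteq[N]$ be any routing decision. Given $\theta$, let $\xi$ be a centered Gaussian vector with covariance $(\langle r_i,r_j\rangle)_{i,j}$, independent of $x$. Then, for every bounded $\psi$ that is Lipschitz in its second argument,*

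$$\mathbb E_x\,\psi\big(J,f(x)\big)-\mathbb E_{x,\xi}\,\psi\big(J,a+\ell(x)+\xi\big)\longrightarrow0\quad\text{in probability as }d\to\infty .$$

The proof is in Appendix B.1. Competition is deterministic, yet a small router sees it as a form of the noisy top-$K$ gate of Shazeer et al. (2017). The theorem also covers trained experts that satisfy Proposition 4.1(a), when the token space is written in a uniformly random basis.

Define the *recall* of a shortlist as the expected fraction of winners it contains. Let $\mathrm{Top}_q$ denote the indices of the $q$ largest coordinates of a vector.

**Corollary 4.3 (Optimal Small Router).** *Under Assumption A, fix $K\le q\le N$. Among shortlists of size $q$ produced by routers with $o(d^2)$ bits, the affine shortlist has the largest limiting recall, namely*

$$\tfrac1K\,\mathbb E\big|\mathrm{Top}_q(G)\cap\mathrm{Top}_K(\rho G+\tau G')\big| ,$$

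*where $G,G'\sim\mathcal N(0,I_N)$ are independent. For $N=2$ and $K=q=1$, this is $\frac12+\frac1\pi\arcsin\rho$.*

We now allow large routers, sketches and adaptivity. An event holds *with high probability* (w.h.p.) if $\lim_{N\to\infty}\liminf_{d\to\infty}$ of its probability is one. Put $u=\sqrt{2\log N}$, which is the score of each winner to first order. Define

$$F(v,s)=\begin{cases}\sqrt{vs}+\sqrt{(1-v)(1-s)},&s\le v,\\ 1,&s>v,\end{cases}\qquad\quad \Gamma(\mu,\kappa)=\max\big\{F(\tau^2,\kappa),\,F(1-\alpha^2,\mu)\big\}.$$

**Theorem 4.4 (Cost of Competition).** *Fix $\mu,\kappa\in[0,1)$ and $\eta>0$. Let $B=N^\mu d^2$ and $q=\max\{K,\lfloor N^\kappa\rfloor\}$.*

(a) *Under Assumption A there is $c>0$, independent of $N$ and $d$, such that every $(B,q)$-procedure with $c$-sketches satisfies*

$$\max_{t\le q}f_{i_t}(x)\le(\Gamma(\mu,\kappa)+\eta)\,u\quad\text{w.h.p.}$$

*If $\kappa<\tau^2$ and $\mu<1-\alpha^2$, then for small enough $c$ every such procedure w.h.p. evaluates **none** of the $K$ winners.*

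(b) *For Gaussian feed-forward experts, the affine shortlist or the cache is a $(B,q)$-procedure with*

$$\max_{t\le q}f_{i_t}(x)\ge(\Gamma(\mu,\kappa)-\eta)\,u\quad\text{w.h.p.}$$

*If $\kappa>\tau^2$ or $\mu>1-\alpha^2$, then one of them w.h.p. evaluates **all** $K$ winners.*

The proof is in Appendix B.2. At the level of exponents, enlarging the router saves no evaluations until it can store $N^{1-\alpha^2}$ experts. At that size the router can hold the competition itself.

## 5 Related Work

### 5.1 Routing by Expert Response

The competition mechanism and its distillation into a router are due to Pham et al. (2024). Their theory, like that of Nguyen et al. (2025), concerns statistical estimation under a competition gate. Lv et al. (2025) avoid running all experts by changing the score to the norm of a low-rank internal activation. Wong et al. (2026) bound the rank that a linear router needs to realize a family of assignments. None of these results limits how well a general router can predict the winners.

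### 5.2 Gaussian Equivalence

The idea that a random network looks like a linear map plus noise comes from learning theory. Ghorbani et al. (2021) show that random-feature models with $d^{2-\varepsilon}$ features fit only the affine part of a target. Cui et al. (2023) conjectured a reduction of random deep networks to noisy linear models. Camilli et al. (2025) proved it for smooth odd activations and $o(d^{3/2})$ samples. Those results constrain the predictor class or supply random labeled samples. Theorem 4.2 allows any $o(d^2)$ bits computed from the weights, and Theorem 4.4 adds larger memories and adaptive access.

Our proofs borrow several known tools:

- the second-order Poincaré inequality (Chatterjee, 2009; Nourdin et al., 2009);
- transport–entropy inequalities (Otto and Villani, 2000);
- the two-copy argument of Diaconis and Freedman (1984);
- an energy increment in the spirit of pinning (Montanari, 2008).

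Counting advice bits together with adaptive queries follows Yao (1990). Selection by a noisy Gaussian score belongs to the theory of concomitants of order statistics (Ledford and Tawn, 1998).

## 6 Examples

Proposition 4.1(b) can be evaluated from

$$\Psi(0)=2(\mathbb E\sigma)^4,\quad \Psi'(0)=\gamma|\mathbb E Z\sigma^2|^2+4(\mathbb E\sigma)^2|\mathbb EZ\sigma|^2,\quad \Psi(1)=\gamma\operatorname{Var}(\sigma^2)+2(\mathbb E\sigma^2)^2,$$

where $\sigma=\sigma(Z)$. For ReLU with $h=4d$, this gives $\alpha^2=8/(13\pi^2)$ and $\beta^2=16/(13\pi)$.

| Activation | $h/d$ | Evaluation exponent $\tau^2$ | Memory exponent $1-\alpha^2$ | Best small-router accuracy ($N=2$, $K=1$) |
|---|---|---|---|---|
| ReLU | 4 | 0.546 | 0.938 | 73.5% |
| ReLU | 1 | 0.516 | 0.971 | 74.5% |
| Gated ReLU, $(z_1)_+z_2$ | 4 | 0.898 | 1 | 60.3% |
| Odd (identity, tanh) | any | 1 | 1 | 50% |

Take the first row. A linear router used alone selects an expert whose centered score is about $\rho=0.674$ times the winner's. A router of $N^{0.21}d^2$ bits does no better to first order. With an odd activation, no small router beats guessing.

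The proof for the cache also exposes a mild collapse at initialization. When $\mathbb E\sigma\ne0$, a fixed set of $N^{1-\alpha^2+o(1)}$ experts collects almost all the wins.

## 7 Conclusion

For wide random experts, a linear router with a bias is the best small predictor of the competition. Finding the winners still takes $N^{\tau^2+o(1)}$ evaluations, unless the router is large enough to store the experts that usually win.

The results assume isotropic tokens and let $d\to\infty$ before $N\to\infty$. Theorem 4.4 also assumes independent experts, as at initialization. We make no claim about task loss. How training and structured tokens change the exponents remains open.

## References

- Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.
- Camilli, F., Tieplova, D., Bergamin, E. and Barbier, J. (2025). Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577.
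- Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- Cui, H., Krzakala, F. and Zdeborová, L. (2023). Bayes-optimal learning of deep random networks of extensive-width. arXiv:2302.00375.
- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Ledford, A. and Tawn, J. (1998). Concomitant tail behaviour for extremes. *Adv. Appl. Probab.* 30.
- Lv, A. et al. (2025). Autonomy-of-Experts models. arXiv:2501.13074.
- Meckes, E. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecommun.* 19.
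- Nguyen, N. V. et al. (2025). CompeteSMoE – Statistically guaranteed mixture of experts training via competition. arXiv:2505.13380.
- Nourdin, I., Peccati, G. and Reinert, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* 257.
- Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Pham, Q. et al. (2024). CompeteSMoE – Effective training of sparse mixture of experts via competition. arXiv:2402.02526.
- Shazeer, N. et al. (2017). Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. *ICLR*.
- Wong, H., Goel, S. and Boix-Adserà, E. (2026). MoRE: Scaling mixture of experts with hardware-aware low-rank routing. arXiv:2609.36301.
- Yao, A. (1990). Coherent functions and program checkers. *STOC*.

## A Summary of Main Notations

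| Symbol | Description |
|---|---|
| $f_i=a_i+\ell_i+r_i$ | Score, bias, linear part, remainder |
| $\alpha^2,\beta^2,\tau^2$ | Limiting variances of the three parts |
| $R,\ Q_i$ | Router, sketch of expert $i$ |
| $B,\ q,\ u$ | Router bits, evaluations, $\sqrt{2\log N}$ |
| $\lvert\cdot\rvert,\ \lvert\cdot\rvert_4$ | Euclidean norm (or cardinality), $\ell_4$ norm |
| $\lVert\cdot\rVert_{\rm op},\ \lVert\cdot\rVert_F,\ \lVert\cdot\rVert_{S_4}$ | Operator, Frobenius and Schatten-4 norms |
| $\mathrm{KL}$ | Relative entropy |
| $C$ | Constant independent of $d$ and $N$ |

## B Proofs for Results in Section 4

We first fix two conventions and state three lemmas, whose proofs are deferred to Appendix B.4. Unless stated otherwise, limits are taken as $d\to\infty$ with $N$ fixed.

Call a random function *uniformly flat* if the definition of flatness holds with probability one for all large $d$. We may assume that the scores are uniformly flat. Indeed, let $L_j$ correspond to $\varepsilon=1/j$, and condition each expert on

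$$\operatorname{dist}(f_i,\mathcal F_{L_j})\le1/j\quad\text{for all }j\le j_d,$$

where $j_d\to\infty$ slowly. This changes probabilities by $o(1)$ and preserves invariance and independence.

Uniformly flat functions have uniformly bounded variance in $x$, by the Gaussian Poincaré inequality. The property passes to linear combinations, linear parts and remainders. It also passes to conditional expectations, since $\{\operatorname{dist}(\cdot,\mathcal F_L)\le\varepsilon\}$ is closed and convex.

Next, suppose that countably many functions of $\theta$ tend to zero in probability. By diagonalization, there are events $\Omega_d$ of probability $1-o(1)$ such that each function tends to zero along every sequence $\theta^{(d)}\in\Omega_d$. We call such sequences *typical*.

**Lemma B.1 (Information).** *Let $f$ be a uniformly flat function of $\hat x$, with invariant law $\Pi$ and remainder $r$. For every $\delta>0$ there is $c>0$ such that, for all large $d$ and every law $\nu$,*

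$$\mathrm{KL}(\nu\,\|\,\Pi)\le3cd^2\quad\Longrightarrow\quad\|\mathbb E_\nu r\|^2\le\delta .$$

Suppose a $\sigma$-field $\mathcal G$ is generated by variables independent of $f$ together with $o(d^2)$ further bits. Then the posterior law of $f$ has expected divergence $o(d^2)$ from $\Pi$. Lemma B.1 and Markov's inequality give

$$\mathbb E\,\|\mathbb E[r\mid\mathcal G]\|\to0. \tag{1}$$

**Lemma B.2 (Normality).** *If $e$ is uniformly flat and $\mathbb E_xe=0$, then $\mathbb E_x\exp(\mathrm ie)-\exp(-\|e\|^2/2)\to0$ uniformly over realizations.*

**Lemma B.3 (Decoupling).** *Let $e$ be as in Lemma B.2. Suppose that $\sup_Z\mathbb E\|\mathbb E[e\mid\mathcal G,Z]\|\to0$, where $Z$ ranges over $\{\pm1\}$-valued functions of $\theta$. Then every $\mathcal G$-measurable random function $\phi:\mathbb R^d\to\mathbb C$ with $|\phi|\le1$ satisfies*

$$\mathbb E_x[\phi\exp(\mathrm ie)]-\mathbb E_x[\phi]\exp(-\|e\|^2/2)\to0\quad\text{in probability.}$$

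We record one consequence under Assumption A. For $i\ne j$, independence and invariance give $b_i\cdot b_j\to0$ in probability. With $Z=\operatorname{sign}\langle r_i,r_j\rangle$, (1) gives

$$\mathbb E|\langle r_i,r_j\rangle|\le C\,\mathbb E\|\mathbb E[r_i\mid\theta_j,Z]\|\to0 .$$

So the Gram matrix of $(\ell_i,r_i)_{i\le N}$ has a deterministic diagonal limit. Applying Lemma B.2 to linear combinations, conditionally on $\theta$, yields

$$\big(a_i,\ell_i(x),r_i(x)\big)_{i\le N}\ \Rightarrow\ \mathcal N\big(0,\operatorname{diag}(\alpha^2,\beta^2,\tau^2)\big)^{\otimes N}. \tag{2}$$

### B.1 Proof of Theorem 4.2 and Corollary 4.3

Append to $R$ the vectors $b_i$, with coordinates rounded to multiples of $1/d$. The router still has $o(d^2)$ bits, and it now determines linear functions $\tilde\ell_i$ with $\|\tilde\ell_i-\ell_i\|\to0$.

Fix $\lambda,\lambda'\in\mathbb Q^N$ and $J_0\subseteq[N]$. By (1), applied to $\lambda\cdot f$, the function $e=\lambda\cdot r$ satisfies the hypothesis of Lemma B.3 with $\mathcal G=\sigma(R)$. Taking $\phi=\mathbf 1\{J=J_0\}\exp(\mathrm i\lambda'\cdot\tilde\ell)$ gives

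$$\mathbb E_{x,\xi}\Big[\mathbf 1\{J=J_0\}\exp(\mathrm i\lambda'\cdot\ell)\big(\exp(\mathrm i\lambda\cdot r)-\exp(\mathrm i\lambda\cdot\xi)\big)\Big]\to0$$

in probability. Along a typical sequence, the laws of $(J,\ell,r)$ and $(J,\ell,\xi)$ are tight, and their limits along any common convergent subsequence agree. Their bounded-Lipschitz distance therefore tends to zero. Translation by $a$ preserves the bounds on $\psi$, so the theorem follows.

Under Assumption A, the covariance of $\xi$ tends to $\tau^2I_N$, and ties have probability zero in the limit. With $z=a+\ell(x)$, the recall of $J$ is therefore

$$\tfrac1K\mathbb E|J\cap\mathrm{Top}_K(z+\tau G')|+o(1),$$

where $G'$ is independent of $(J,z)$. If $z_i\ge z_j$, exchanging $G'_i$ and $G'_j$ shows that $i$ is at least as likely to win as $j$. Thus $J=\mathrm{Top}_q(z)$ is optimal. For $\rho>0$, (2) gives the stated limit, also after rounding. For $\rho=0$, every shortlist has limiting recall $q/N$, as stated. The two-expert value is the probability that two centered Gaussians with correlation $\rho$ have the same sign. ∎

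### B.2 Proof of Theorem 4.4

#### B.2.1 Part (a)

Define

$$y_i=(y_{i0},y_{i1},y_{i2})=u^{-1}\big(a_i/\alpha,\ \ell_i(x)/\beta,\ r_i(x)/\tau\big),$$

where a coordinate with zero denominator is set to zero.

**Claim.** *Let $s_1\ge0$, $s_2>\kappa$ and $s_1+s_2>\mu$. Let $\mathcal B$ be the event that some evaluated expert has $y_{i1}^2\ge s_1$ and $y_{i2}^2\ge s_2$. For small enough $c$, w.h.p. $\mathcal B$ does not occur.*

Put $\omega=\max\{\kappa,\mu-s_1\}$, so that $\omega<s_2$. Choose $0<\varepsilon<\min\{1,\sqrt{s_2}-\sqrt\omega\}$ and set $\delta=\tau^2\varepsilon^2/2$. Take $c$ from Lemma B.1. Steps 1 to 4 prove the claim.

**Step 1: Saturating the router.** Append the rounded $b_i$ to $R$. For $S\subseteq[N]$, define

$$\mathcal G_S=\sigma\big(R,\,Q_1,\dots,Q_N,\,(\theta_j)_{j\in S}\big),\qquad m_i^S=\mathbb E[r_i\mid\mathcal G_S],\qquad e_i^S=r_i-m_i^S .$$

The energy $\sum_{i,S}\mathbb E\|m_i^S\|^2$ is at most $CN2^N$. Appending a bit $Z$ to $R$ raises it by $\sum_{i,S}\mathbb E\|\mathbb E[e_i^S\mid\mathcal G_S,Z]\|^2$.

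While some bit raises the energy by more than $d^{-1/2}$, append that bit. This stops after at most $CN2^N\sqrt d$ steps. For large $d$, the enlarged router has at most $(N^\mu+1)d^2$ bits, and every pair $(e_i^S,\mathcal G_S)$ satisfies the hypothesis of Lemma B.3. The procedure's decisions are unchanged.

**Step 2: Few experts are predictable.** Fix $S$. Let $\Pi$ be the law of one expert, and let $\Pi_i$ be this law conditioned on the observed $Q_i$.

Except with probability $N2^{-cd^2}$, each observed sketch has probability at least $2^{-2cd^2}$. Given the sketches and $(\theta_j)_{j\in S}$, the other experts have law $\bigotimes_{i\notin S}\Pi_i$. Except with probability $2^{-d^2}$, the observed value of $R$ has conditional probability at least $2^{-(N^\mu+2)d^2}$.

Let $\nu_i$ be the law of $\theta_i$ given $\mathcal G_S$. Relative entropy with respect to a product measure is superadditive. Outside the exceptional events, we therefore have

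$$\sum_{i\notin S}\mathrm{KL}(\nu_i\|\Pi_i)\le(N^\mu+2)d^2,\qquad \mathrm{KL}(\nu_i\|\Pi)\le\mathrm{KL}(\nu_i\|\Pi_i)+2cd^2 .$$

Passing from weights to scores cannot increase relative entropy. Lemma B.1 and a union bound now show that, with probability $1-o(1)$,

$$\big|\{i\notin S:\|m_i^S\|^2>\delta\}\big|\le(N^\mu+2)/c\qquad\text{for all }S. \tag{3}$$

**Step 3: The Gaussian limit.** For a sequence $p=(p_1,\dots,p_t)$ of distinct experts with $1\le t\le q$, put $p^-=\{p_1,\dots,p_{t-1}\}$. Let $E_p$ be the event that the evaluations begin with $p$. As a function of $x$, its indicator is $\mathcal G_{p^-}$-measurable.

Apply Lemma B.3 to rational multiples of $e_i^S$, with

$$\phi=\chi\cdot\exp\Big(\mathrm i\lambda'\cdot\tilde\ell+\mathrm i\sum_{S'\subseteq S}\lambda_{S'}m_i^{S'}\Big).$$

Here all coefficients are rational, and $\chi$ is either $1$ or $\mathbf 1_{E_p}$ with $p^-=S$.

Choose a sequence $\theta^{(d)}$ that satisfies (3) and is typical for these identities and for the Gram limits preceding (2). We can also require $\mathbb P_x(\mathcal B)\ge\mathbb P(\mathcal B)-o(1)$ along it. Pass to a subsequence that realizes $\limsup_d\mathbb P(\mathcal B)$. Pass to a further subsequence along which all inner products converge, as does the joint law over $x$ of

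$$\big((i_t)_t,\ \ell,\ r,\ (m_i^S)_{i,S}\big).$$

The event $\mathcal B$ is closed in these variables, so it suffices to bound its probability under the limit law. We keep the same symbols for the limit, and write $v_i^S=\operatorname{Var}m_i^S$ and $H(S)=\{i:v_i^S>\delta\}$. The limit has the following properties.

1. The variables $\ell_i,r_i,m_i^S$ are jointly centered Gaussian, with the limiting inner products as covariances (Lemma B.2). In particular $\ell\sim\mathcal N(0,\beta^2I_N)$ and $r\sim\mathcal N(0,\tau^2I_N)$ are independent.
2. The variable $e_i^S$ is $\mathcal N(0,\tau^2-v_i^S)$ and is independent of $(\chi,\ell,(m_i^{S'})_{S'\subseteq S})$ for each $\chi$ above. This follows from the characteristic-function identities.
3. $S\subseteq H(S)$ and $|H(S)|\le|S|+(N^\mu+2)/c$. This follows from $\delta<\tau^2$ and (3).
4. $H(S')\subseteq H(S)$ whenever $S'\subseteq S$. Indeed, property 2 gives $\mathbb E[m_i^{S'}m_i^S]=\mathbb E[m_i^{S'}r_i]=v_i^{S'}$, so $v_i^{S'}\le v_i^S$ by Cauchy–Schwarz.

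**Step 4: Controlling adaptivity.** Let $\Lambda=\{i:y_{i1}^2\ge s_1\}$. Experts belong to $\Lambda$ independently, each with probability at most $2N^{-s_1}$. Put $M=\max_{|S|\le q}|H(S)\cap\Lambda|$. By Jensen's inequality and property 3,

$$\mathbb EM\le\log\sum_{|S|\le q}\mathbb E\exp|H(S)\cap\Lambda|\le q\log(N+1)+4N^{-s_1}\Big(q+\frac{N^\mu+2}{c}\Big)\le CN^\omega\log N. \tag{4}$$

We now examine each expert just before it becomes predictable. Let $\mathcal P_i$ be the set of sequences $p$ with $i\in H(p)\setminus H(p^-)$, where $H(p)$ refers to the entries of $p$. By property 4, the events $E_p$ for $p\in\mathcal P_i$ are disjoint. Their union is the event $i\in H(\{i_1,\dots,i_q\})\setminus H(\emptyset)$.

For $p\in\mathcal P_i$ we have $v_i^{p^-}\le\delta$. Property 2 then gives, for every real $\lambda$,

$$\sum_{p\in\mathcal P_i}\mathbb E\Big[\mathbf 1_{E_p}\exp\big(\lambda m_i^{p^-}-\tfrac{\lambda^2\delta}2\big)\Big]\le\sum_{p\in\mathcal P_i}\mathbb E\Big[\mathbf 1_{E_p}\exp\big(\lambda r_i-\tfrac{\lambda^2\tau^2}2\big)\Big]\le1 .$$

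Taking $\lambda=\pm\tau\varepsilon u/\delta$, we obtain

$$\sum_i\sum_{p\in\mathcal P_i}\mathbb P\big(E_p,\ |m_i^{p^-}|\ge\tau\varepsilon u\big)\le2N\exp(-u^2)=2/N. \tag{5}$$

By property 2 again,

$$\sum_i\sum_{p\in\mathcal P_i}\mathbb P\big(E_p,\ i\in\Lambda,\ |e_i^{p^-}|\ge\tau(\sqrt{s_2}-\varepsilon)u\big)\le2N^{-(\sqrt{s_2}-\varepsilon)^2}\,\mathbb EM. \tag{6}$$

For the experts that are predictable from the start, property 1 gives

$$\sum_{i\in H(\emptyset)}\mathbb P\big(i\in\Lambda,\ |r_i|\ge\tau\sqrt{s_2}\,u\big)\le2N^{-s_2}\,\mathbb EM. \tag{7}$$

Every evaluated expert lies in $H(\{i_1,\dots,i_q\})$. Hence $\mathcal B$ implies one of the events in (5)–(7). By (4), all three bounds vanish as $N\to\infty$, since $(\sqrt{s_2}-\varepsilon)^2>\omega$. This proves the claim.

**Step 5: Optimization.** Let

$$D=\{y\in\mathbb R^3:y_2^2\le\kappa\}\cup\{y\in\mathbb R^3:y_1^2+y_2^2\le\mu\}.$$

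By Cauchy–Schwarz, the maxima of $\alpha y_0+\beta y_1+\tau y_2$ on the parts of the unit ball lying in these two sets are $F(\tau^2,\kappa)$ and $F(1-\alpha^2,\mu)$. For small $\varepsilon'>0$, the compact set

$$D'=\{y:|y|\le1+\varepsilon',\ \alpha y_0+\beta y_1+\tau y_2\ge\Gamma+\eta/2\}$$

is therefore disjoint from $D$.

Each point of $D'$ is interior to a set $\{y_1^2\ge s_1,\ y_2^2\ge s_2\}$ of the kind in the claim. Take a finite subcover and the smallest of the corresponding constants $c$. Then w.h.p. no evaluated expert has $y_i\in D'$.

By (2), w.h.p. all $|y_i|\le1+\varepsilon'$. Also, $f_i(x)-u(\alpha y_{i0}+\beta y_{i1}+\tau y_{i2})\to0$ in probability as $d\to\infty$. This proves the score bound.

If $\kappa<\tau^2$ and $\mu<1-\alpha^2$, then $\Gamma<1$. Take $\eta<(1-\Gamma)/2$. By (2), w.h.p. all $K$ winners have scores above $(1-\eta)u$, so none of them is evaluated. ∎

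#### B.2.2 Part (b)

**Step 1: Gaussian selection.** Let $G,G'\sim\mathcal N(0,I_N)$ be independent. Put $Y=\sqrt{1-v}\,G+\sqrt v\,G'$ and $T=\mathrm{Top}_n(G)$, where $n=N^{s+o(1)}$ and $s\in[0,1)$. As $N\to\infty$, Gaussian tail estimates give

$$u^{-1}\min_{i\in T}G_i\to\sqrt{1-s},\qquad u^{-1}\max_{i\in T}G_i'\to\sqrt s$$

in probability. For $s\le v$, it follows that $\max_TY_i\ge(F(v,s)-o_P(1))u$.

For $s>v$, every point $(G_i,G_i')/u$ with $i\notin T$ is within $o_P(1)$ of the set $\{|y|\le1,\ y_0\le\sqrt{1-s}\}$, uniformly in $i$. The maximum of $\sqrt{1-v}\,y_0+\sqrt v\,y_1$ on that set is below one. So $T\supseteq\mathrm{Top}_K(Y)$ with probability tending to one.

By (2), these conclusions apply to the affine shortlist with $(v,s)=(\tau^2,\kappa)$. They also apply to the set of cached experts with $(v,s)=(1-\alpha^2,\mu)$, where $n=\lfloor N^\mu/\log^2N\rfloor$. When $v=1$ the ranking variable vanishes in the limit. By Theorem 4.2 the selected set is then asymptotically independent of the scores, so the same conclusions hold. When $\mu=0$ the cache is not needed, since $F(1-\alpha^2,0)=\alpha\le F(\tau^2,\kappa)$.

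**Step 2: Rounding the cache.** Put $\epsilon=N^{-2}$. An expert has $P=O(d^2)$ standardized weights, which lie in the ball of radius $2\sqrt P$ with probability $1-o(1)$. Their roundings then take at most $(C/\epsilon)^P$ values. The cache therefore fits in $B$ bits for large $N$, with a default value on the exceptional event.

Fix $x$ and an expert, and mark rounded quantities with a tilde. Write $A_j$ for the hidden activations and $O_l$ for the output coordinates. The rounding errors of the standardized weights are independent, symmetric and bounded by $\epsilon$. Khintchine's inequality and the growth condition on $\sigma$ show that $A_j-\tilde A_j$ is $O(\epsilon)$ in every $L^p$ over the weights. The same then holds for $O_l-\tilde O_l$.

Consider

$$\Delta=d^{-1/2}\sum_{l\le d}(O_l^2-\tilde O_l^2).$$

Given $W$, its terms are independent, so $\mathbb E\operatorname{Var}(\Delta\mid W)\le C\epsilon^2$. Moreover,

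$$\mathbb E[\Delta\mid W]=\frac{\sqrt d}{h}\sum_{j\le h}(A_j^2-\varsigma\tilde A_j^2),$$

where $\varsigma=1+O(\epsilon)$ is the variance of a rounded standard Gaussian. These terms are independent too, so $\operatorname{Var}\Delta\le C\epsilon^2$.

For fixed $x$, the mean of $\Delta$ is the same for all experts. By Chebyshev's inequality, except with probability $C/N$, all $N$ rounded scores equal the true scores up to a common shift and an error $O(1/N)$. The gap between the $K$-th and $(K+1)$-th largest of $N$ independent Gaussians is of order $1/u$ in probability. Both conclusions of Step 1 therefore survive rounding. ∎

### B.3 Proof of Proposition 4.1

**Part (a).** Let $T(y)=|V\sigma(Wy)|^2$ and $w(y)=V^\top V\sigma(Wy)$. On the sphere $|y|=\sqrt d$ we have $|\nabla T|\le C\sqrt d$, and

$$\nabla^2T=2(Dg)^\top Dg+2W^\top\operatorname{diag}\big(w_j\nabla^2\sigma((Wy)_j)\big)W .$$

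Hence $\|\nabla^2T\|_{S_4}\le C(d^{1/4}+|w|_4)$. Each $w_j$ is $C$-Lipschitz, so concentration on the sphere gives

$$\mathbb E_x|w(\hat x)|_4^4\le C\big(d+|\mathbb E_xw(\hat x)|_4^4\big)\le Cd.$$

The derivative of $x\mapsto\hat x$ has norm $\sqrt d/|x|$. For a fixed vector $z$, the Hessian of $x\mapsto z\cdot\hat x$ has operator norm at most $C\sqrt d\,|z|/|x|^2$. Thus $f=T(\hat x)/\sqrt d$ satisfies

$$|\nabla f|\le\frac{C\sqrt d}{|x|},\qquad\|\nabla^2f\|_{S_4}\le\frac{C\sqrt d}{|x|^2}\big(d^{1/4}+|w(\hat x)|_4\big).$$

Finally, $|x|$ is independent of $\hat x$, and $\mathbb E(d/|x|^2)^4\le C$ for $d\ge10$. So $f\in\mathcal F_L$.

**Part (b).** Invariance holds because $WU$ has the same law as $W$.

**Step 1: Finitely many tokens.** For functions $\phi,\psi$ of polynomial growth, let

$$Y(x)=d^{-1/2}\big(V\phi(W\hat x)\cdot V\psi(W\hat x)-d\,\mathbb E[\phi(Z)\psi(Z)]\big).$$

The variable $\mathbb E[Y\mid W]$ is a normalized sum of $h$ centered i.i.d. terms. Given $W$, the difference $Y-\mathbb E[Y\mid W]$ is a normalized sum of $d$ centered i.i.d. terms. Their conditional covariances are given by Wick's formula, and they converge by the law of large numbers.

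Fix finitely many tokens whose normalized inner products converge. Lyapunov's theorem, applied to the two sums in turn, shows that the values of $Y$ converge to a centered Gaussian vector. At normalized inner product $t$, its covariance is

$$\Psi_{\phi\psi}(t)=\gamma\operatorname{Cov}(\phi\psi,\phi_t\psi_t)+\mathbb E[\phi\phi_t]\,\mathbb E[\psi\psi_t]+(\mathbb E[\phi\psi_t])^2 ,$$

where $\phi=\phi(Z)$, $\phi_t=\phi(Z_t)$, and likewise for $\psi$. All moments are bounded uniformly in the tokens by Rosenthal's inequality, so moments converge too.

**Step 2: The three parts.** Independent tokens are asymptotically orthogonal. So the moments $\mathbb E(\mathbb E_xY)^n=\mathbb E\prod_{j\le n}Y(x_j)$ converge to those of $\mathcal N(0,\Psi_{\phi\psi}(0))$.

Let $Y_n$ be the Hermite component of $Y$ of degree $n$ in $x$. Let $(x_1,x_1')$ and $(x_2,x_2')$ be independent pairs of $t$-correlated tokens. Then

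$$\mathcal S(t):=\sum_{n\ge1}t^n\|Y_n\|^2=\tfrac12\,\mathbb E_x\big[(Y(x_1)-Y(x_2))(Y(x_1')-Y(x_2'))\big].$$

By Step 1, $\mathbb E\mathcal S(t)\to\Psi_{\phi\psi}(t)-\Psi_{\phi\psi}(0)$. To compute $\mathbb E\mathcal S(t)^2$, use two independent groups of four tokens. Differences from different groups have limiting covariance zero, so they are independent in the limit. Hence $\mathcal S(t)$ converges to the same constant in $L^2$.

Take $\phi=\psi=\sigma$. Since $0\le\mathcal S(t)/t-\|Y_1\|^2\le t\,\mathcal S(1)$, letting $t\downarrow0$ gives $\|Y_1\|^2\to\Psi'(0)$ in probability. Together with the limit of $\mathcal S(1)$, this proves the three limits in Assumption A.

The power series of $\Psi$ has nonnegative coefficients. As $\sigma$ is nonconstant, $(\mathbb E\,\sigma(Z)\sigma(Z_t))^2$ has a positive coefficient of degree at least two. So $\tau>0$.

**Step 3: Flatness.** Choose a smooth, compactly supported $\tilde\sigma$ close to $\sigma$ in Gaussian $L^4$. Apply Step 2 with $\phi=\sigma-\tilde\sigma$ and $\psi=\sigma+\tilde\sigma$. The variance over $x$ of

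$$d^{-1/2}\big(|V\sigma(W\hat x)|^2-|V\tilde\sigma(W\hat x)|^2\big)$$

then converges in probability to a constant that is at most $(\gamma+2)\|\phi\|_{L^4}^2\|\psi\|_{L^4}^2$. This can be made arbitrarily small. Since $\mathcal F_L$ is closed under adding constants, it remains to check the hypotheses of part (a) for $\tilde\sigma$.

The operator norms are bounded with probability $1-o(1)$. The vector $A=\mathbb E_x\tilde\sigma(W\hat x)$ has bounded entries and is independent of $V$. If $A=0$ there is nothing to prove. Otherwise, conditionally on $W$ and $VA$,

$$V^\top VA\ \overset{\rm law}=\ \frac{|VA|^2}{|A|^2}A+\frac{|VA|}{\sqrt h}\Big(G-\frac{G\cdot A}{|A|^2}A\Big),\qquad G\sim\mathcal N(0,I_h).$$

Its $\ell_4$ norm is at most $Cd^{1/4}$ with probability $1-o(1)$. ∎

### B.4 Proofs of the Lemmas

#### B.4.1 Proof of Lemma B.1

**Step 1: Small rotations barely move the remainder.** Let $\tilde f\in\mathcal F_L$ have remainder $\tilde r$. Let $A$ be skew-symmetric with $\|A\|_{\rm op}\le\pi$, and put $w=A^\top\nabla\tilde r$. Then

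$$\mathbb E_xw=A^\top\mathbb E_x[x\tilde r]=0,\qquad\operatorname{div}w=\operatorname{tr}(A^\top\nabla^2\tilde f)=0 .$$

Gaussian integration by parts, the Poincaré inequality and Hölder's inequality for Schatten norms give

$$\mathbb E_x(w\cdot x)^2=\mathbb E_x|w|^2+\mathbb E_x\operatorname{tr}[(Dw)^2]\le2\,\mathbb E_x\|A^\top\nabla^2\tilde f\|_F^2\le\frac{2L^2\|A\|_{S_4}^2}{\sqrt d}\le\frac{2\pi L^2\|A\|_F}{\sqrt d}.$$

The left side is the squared speed in $L^2$ of the path $t\mapsto\tilde r\circ\exp(tA)$.

Let $\varrho$ be the geodesic distance on $SO(d)$ for the Frobenius metric. Any $U,U'$ satisfy $U'=\exp(A)U$ for such an $A$ with $\|A\|_F=\varrho(U,U')$. Taking the remainder is an orthogonal projection. So whenever $\operatorname{dist}(f,\mathcal F_L)\le\varepsilon$,

$$\|r\circ U-r\circ U'\|\le2\varepsilon+L\big(2\pi\varrho(U,U')/\sqrt d\big)^{1/2}. \tag{8}$$

**Step 2: Transport.** In this metric $SO(d)$ has Ricci curvature $(d-2)/4$ (see Meckes, 2019). By Bakry and Émery (1985) and Otto and Villani (2000), every law $\nu'$ on $SO(d)$ has a coupling with Haar measure such that

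$$\mathbb E\varrho^2\le\frac{8}{d-2}\,\mathrm{KL}(\nu'\,\|\,\mathrm{Haar}). \tag{9}$$

Write $f=f_0\circ U$ with $(f_0,U)\sim\Pi\otimes\mathrm{Haar}$, and tilt this joint law by $\frac{d\nu}{d\Pi}(f_0\circ U)$. Under the tilted law, $f\sim\nu$. By the chain rule, the conditional law of $U$ given $f_0$ has expected divergence at most $3cd^2$ from Haar measure.

Given $f_0$, couple $U$ with a Haar-distributed $U'$ as in (9). For large $d$, we get $\mathbb E\varrho(U,U')\le5\sqrt{cd}$.

Since $f_0$ depends only on $\hat x$, its rotational average is its bias. Its linear part has rotational average zero. Hence its remainder $r_0$ satisfies $\mathbb E[r_0\circ U'\mid f_0]=0$. By (8) and Jensen's inequality,

$$\|\mathbb E_\nu r\|\le\mathbb E\|r_0\circ U-r_0\circ U'\|\le2\varepsilon+6Lc^{1/4}.$$

Choose $\varepsilon=\sqrt\delta/4$, then the corresponding $L$, and then $c$ small. ∎

#### B.4.2 Proof of Lemma B.2

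We use Theorem 1.1 of Nourdin et al. (2009). If $Y\in\mathbb D^{2,4}$ has mean zero and variance one, its 1-Wasserstein distance to $\mathcal N(0,1)$ is at most

$$\tfrac{\sqrt{10}}2\,\big(\mathbb E\|\nabla^2Y\|_{\rm op}^4\big)^{1/4}\big(\mathbb E|\nabla Y|^4\big)^{1/4}.$$

By rescaling, a centered member of $\mathcal F_L$ with variance $s^2$ is within

$$\min\{2s,\ 2L^2d^{-1/4}/s\}\le2Ld^{-1/8}$$

of $\mathcal N(0,s^2)$. Approximating $e$ within $\varepsilon$ in $L^2$ adds at most $2\varepsilon$ to this distance. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

#### B.4.3 Proof of Lemma B.3

The operator $\Sigma=\mathbb E[e\otimes e\mid\mathcal G]$ on $L^2$ has bounded trace. Choose a $\mathcal G$-measurable unit vector $w$ with $\langle w,\Sigma w\rangle\ge\|\Sigma\|_{\rm op}/2$, and put $Z=\operatorname{sign}\langle e,w\rangle$. Then

$$\mathbb E\|\Sigma\|_{\rm op}\le C\,\mathbb E|\langle e,w\rangle|\le C\,\mathbb E\|\mathbb E[e\mid\mathcal G,Z]\|\to0 .$$

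Let $e'$ be a conditionally independent copy of $e$ given $\mathcal G$. It follows that $\mathbb E\langle e,e'\rangle^2=\mathbb E\operatorname{tr}\Sigma^2\to0$.

Put $\zeta=\exp(\mathrm ie)-\exp(-\|e\|^2/2)$, and define $\zeta'$ from $e'$ in the same way. Lemma B.2, applied to $e$, $e'$ and $e-e'$, gives

$$\mathbb E_x[\zeta\overline{\zeta'}]=\exp\big(-\tfrac12\|e-e'\|^2\big)-\exp\big(-\tfrac12\|e\|^2-\tfrac12\|e'\|^2\big)+o(1).$$

This quantity is bounded and tends to zero in probability.

Finally, let $\mathcal K(x,x')=\mathbb E[\zeta(x)\overline{\zeta(x')}\mid\mathcal G]$. By Cauchy–Schwarz over independent tokens $x,x'$,

$$\mathbb E\big[|\mathbb E_x\phi\zeta|^2\,\big|\,\mathcal G\big]\le\big(\mathbb E_{x,x'}|\mathcal K|^2\big)^{1/2}=\Big(\mathbb E\big[|\mathbb E_x\zeta\overline{\zeta'}|^2\,\big|\,\mathcal G\big]\Big)^{1/2}.$$

The right side tends to zero in mean, which proves the lemma. ∎
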